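# Short Proofs for the Generalized Terminal Backup Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the **Generalized Terminal Backup Problem**, edges are added to a hypergraph $G_0$ so that every terminal $t$ has $r(t)$ edge-disjoint paths to the other terminals. Parallel edges may be used without limit. Bernáth, Kobayashi and Matsuoka characterized the possible degree vectors of the added graph. They also showed that the minimum cost version is solvable in strongly polynomial time when $G_0$ has no edges.

We give short proofs of both theorems. The only outside results we use are Menger's theorem and, for the algorithm, classical weighted $b$-matching with degree bounds. The theory of simplex matchings and general factors is replaced by one lemma on graphs with degrees 1 and 3, proved by choosing an extremal edge.

## 1 Introduction

In **edge-connectivity augmentation**, a network is made sufficiently connected by adding few edges. The results of Watanabe and Nakamura [16] and Frank [7] are the standard examples. Once edges have arbitrary costs we speak of **survivable network design**, and most such problems are NP-hard. An exception is the **Terminal Backup Problem** of Anshelevich and Karagiozova [1], where each terminal has to reach just one other terminal. Bernáth, Kobayashi and Matsuoka [4] studied the following extension.

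**Problem 1** (GTBP). *The input is a hypergraph $G_0$ on a node set $V$, a terminal set $T\subseteq V$ with $|T|\ge2$, and requirements $r:T\to\mathbb Z_+$. A solution is a multigraph $G$ on $V$ such that $\lambda_{G_0+G}(t,T-t)\ge r(t)$ for all $t\in T$.*

The **degree-specified version** prescribes the degree $m(v)$ of every node in $G$. The **minimum cost version** charges $c(uv)\ge0$ for each copy of an edge $uv$. Our main aim is a simple proof of the following theorem.

**Theorem 2** ([4, Corollary 31]). *If $G_0$ has no edges, then the minimum cost version of Problem 1 can be solved in strongly polynomial time.*

We treat both cases solved in [4].

1. For the **augmentation problem**, we prove the characterization of the degree-specified version, [4, Theorem 18], stated below as Theorem 7. We use neither contrapolymatroids nor splitting-off theorems for skew-supermodular functions.
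2. For the **network design problem**, we prove Theorem 2. The same argument gives the algorithm for simplex $b$-edge-covers, [4, Theorem 30].

The proof of Theorem 2 in [4] has two halves. The first is a variant of the theorem of Lovász [11] and Cherkassky [5] on packing paths, derived from the splitting-off theory. (The conference version [3] has another proof of this variant.) The second combines the Simplex Matching algorithm of [1] with a proximity theorem for $b$-matchings.

The second half can now also be deduced from results on weighted general factors. Dudycz and Paluch [6] proved a local optimality criterion for these, and Kobayashi [10] simplified the proof. Shao and Živný [15] gave a strongly polynomial algorithm for a class that includes the Terminal Backup Problem. The shortest treatment known to us is that of Shao and Xu [14], which covers all degree lists with gaps of length at most one. It uses Murota's exchange property [12] and an induction over degree lists in a valuated jump system, with the valuation perturbed at each step.

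We replace the first half by a shortcutting argument (Lemma 10), based on the standard device of contracting a minimum cut. For the second half we take from [14, 15] the scheme of admitting one node at a time. Lemma 12 is our case of [15, Theorem 3.2] and [14, Lemma 2], and the perturbation that ends its proof also appears in [14]. What is new in this half is the direct proof of the combinatorial core, Lemma 11. It needs no induction and no jump systems. Related statements on cubic graphs underlie [1] and [15].

Section 2 collects the tools. Section 3 treats the augmentation problem and Section 4 proves Theorem 2; these two sections are independent of each other. Section 5 contains some remarks.

## 2 Preliminaries

### 2.1 Hypergraphs and minimum cuts

Graphs may have parallel edges, with multiplicities written in binary. A loop adds 2 to the degree of its node. We write $m(X)=\sum_{v\in X}m(v)$.

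A hyperedge **enters** $X\subseteq V$ if it meets both $X$ and $V-X$. For a hypergraph $H$, let $d_H(X)$ be the number of hyperedges entering $X$. The function $d=d_H$ satisfies the usual inequalities
$$d(X)+d(Z)\ge d(X\cap Z)+d(X\cup Z),\qquad d(X)+d(Z)\ge d(X-Z)+d(Z-X).$$

For $t\in T$, a **$t$-cut** is a set $X$ with $X\cap T=\{t\}$. A **$t$-mincut** of $H$ is a $t$-cut minimizing $d_H$. The maximum number of hyperedge-disjoint paths from $t$ to $T-t$ is denoted by $\lambda_H(t,T-t)$.

**Theorem 3** (Menger). *If $X$ is a $t$-mincut of $H$, then $\lambda_H(t,T-t)=d_H(X)$.*

The two inequalities immediately give the following standard facts.

**Claim 4.** *The $t$-mincuts are closed under intersection and union. If $X$ is a $t$-mincut and $Z$ is an $s$-mincut with $s\ne t$, then $X-Z$ is a $t$-mincut.*

### 2.2 Grouping and degree-constrained graphs

A multiset of size $k$ is **balanced** if no element has multiplicity above $k/2$. A **grouping** is a partition of it into pairs and at most one triple, each consisting of distinct elements.

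**Claim 5.** *A multiset has a grouping if and only if it is balanced.*

*Proof.* Necessity is clear. For sufficiency, note that $k\neq1$. List the elements so that equal ones are consecutive, and deal them cyclically into $\lfloor k/2\rfloor$ groups. □

We use weighted $b$-matching in the following classical form.

**Theorem 6** (see [2, 9] and [13, Chapter 35]). *Suppose a graph is given with rational edge costs, integer edge capacities, and integer lower and upper degree bounds. In strongly polynomial time one can find cheapest nonnegative integer edge multiplicities obeying all capacities and degree bounds, or decide that none exist.*

## 3 The edge-connectivity augmentation problem

### 3.1 Notation and the characterization

In this section $d=d_{G_0}$, and mincuts refer to $G_0$. If $|T|=2$, we replace both requirements by the larger one, which does not change the problem.

Let $X_t$ and $Y_t$ be the smallest and the largest $t$-mincut, and let $d_t=d(X_t)$. By Claim 4, $X_t\cap Y_s=\emptyset$ for $s\ne t$. Put
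$$q(t)=\max\{r(t)-d_t,0\},\qquad Q=q(T).$$
A terminal $t$ is **deficient** if $q(t)>0$. We also view $q$ as a multiset of terminals.

Let $C$ be the set of vectors $m\in\mathbb R_+^V$ that satisfy, for every $t\in T$,
$$d(X)+m(X)\ge r(t)\quad\text{for all $t$-cuts }X,\tag{$I_t$}$$
$$d(X)+m(V-X)\ge r(t)\quad\text{for all $t$-cuts }X.\tag{$O_t$}$$
In the notation of [4], $C=C(p)$ and $q(t)=\max\{p(X_t),0\}$.

**Theorem 7** ([4, Theorem 18]). *Let $m\in\mathbb Z_+^V$. Problem 1 has a solution with degree vector $m$, loops being allowed, if and only if $m\in C$, $m(V)$ is even, and at least one of the following holds:*

- *(a) $\min\{x(V):x\in C\}$ is even;*
- *(b) $m(X_t)>q(t)$ for some terminal $t$;*
- *(c) there are a deficient terminal $t$ and a node $y\notin\bigcup_{s\in T}X_s$ with $m(y)>0$ such that $m(X)\ge q(t)+3$ for every $t$-mincut $X$ containing $y$.*

**Claim 8.** *Condition (a) fails if and only if $q$ is balanced and $Q$ is odd.*

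*Proof.* We show that the minimum in (a) equals $\mu=\max\{Q,\,2\max_tq(t)\}$. Every $x\in C$ has $x(X_t)\ge q(t)$ and $x(V-X_t)\ge q(t)$. As the sets $X_t$ are disjoint, $x(V)\ge\mu$.

Conversely, start from $q$, extended by zero to $V$. Fix a terminal with largest $q$, and add $\mu-Q$ at some other terminal. The resulting vector $x$ satisfies $x(V)=\mu$ and $x(T-t)\ge x(t)\ge q(t)$ for all $t\in T$. Hence $x\in C$. □

### 3.2 Splitting off one pair

Think of $m(v)$ **stubs** placed at each node $v$. To **join** stubs at distinct nodes $x$ and $y$, we remove them and add the edge $xy$ to $G_0$. All notation is then updated.

For a $t$-cut $X$, submodularity gives $d(X)\ge d(X\cap X_t)+d(X\cup X_t)-d_t$. Applying $(I_t)$ to $X\cap X_t$, we obtain
$$d(X)+m(X)\ \ge\ r(t)+\big[d(X\cup X_t)-d_t\big]+m(X-X_t).\tag{1}$$
In the same way, $(O_t)$ applied to $X\cup Y_t$ gives
$$d(X)+m(V-X)\ \ge\ r(t)+\big[d(X\cap Y_t)-d_t\big]+m(Y_t-X).\tag{2}$$

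**Lemma 9.** *Join stubs at $x$ and $y$, and let $t\in T$.*

1. *If $x,y\notin X_t$, then $d_t$ and $X_t$ are unchanged, $Y_t$ does not grow, and $(I_t)$ is preserved.*
2. *If $x\in X_t$ and $y\notin Y_t$, then $d_t$ increases by one, $X_t$ does not grow, and each of $(I_t)$ and $(O_t)$ is preserved.*

*Proof.* In the first case the new edge does not enter $X_t$, and in the second it enters every $t$-mincut. This gives the assertions on $d_t$, $X_t$ and $Y_t$.

The left side of (1) changes only if $x,y\in X$, and then it drops by 2. For such $X$, the last term of (1) is at least 2 in the first case. In the second case each of the last two terms is at least 1, because $y\in X-Y_t$.

The left side of (2) changes only if $x,y\notin X$, and then it drops by 2. In the second case each of the last two terms of (2) is then at least 1, because $x\in X_t-X$. □

By $(I_t)$, the set $X_t$ contains a stub whenever $t$ is deficient. To **link** distinct deficient terminals $s$ and $t$, we join a stub in $X_s$ to a stub in $X_t$. By Lemma 9, this lowers $q(s)$ and $q(t)$ by one and leaves the rest of $q$ unchanged. It preserves $(O_s)$, $(O_t)$ and all conditions $(I_u)$, and it enlarges no set $X_u$.

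### 3.3 Proof of Theorem 7

**Necessity.** Let $G$ be a solution. Then $m(V)$ is even, and $m\in C$ because $d_G(X)\le\min\{m(X),m(V-X)\}$. Suppose that (a), (b) and (c) all fail. Then $Q$ is odd and $m(X_t)=q(t)$ for all $t$.

Every $t$-mincut $X$ satisfies $d_G(X)\ge q(t)$, with equality for $X_t$. So we can choose pairwise disjoint $t$-mincuts $Z_t$ with $d_G(Z_t)=q(t)$, one for each deficient $t$. Choose them with maximal union.

Since $\sum_t d_G(Z_t)=Q$ is odd, some edge $xy$ of $G$ has $x$ in a set $Z_t$ and $y$ outside all these sets. The node $y$ lies in no $X_s$: for deficient $s$ we have $X_s\subseteq Z_s$, and for the other terminals $m(X_s)=0$.

As (c) fails, some $t$-mincut $X$ containing $y$ has $m(X)\le q(t)+2$. By Claim 4, we may assume that $X$ avoids every $Z_s$ with $s\neq t$. Since $X_t\subseteq X\cap Z_t$, at most two edge ends of $G$ lie in $X-Z_t$, and one of them belongs to $xy$. Therefore
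$$d_G(Z_t\cup X)\le d_G(Z_t)-1+1=q(t).$$
So the $t$-mincut $Z_t\cup X$ can replace $Z_t$, contradicting maximality.

**Sufficiency.** It is enough to join stubs until $q=0$, because the remaining stubs are even in number and can be paired arbitrarily. A terminal that is not deficient stays so, and it satisfies $(I_t)$ trivially. By Claim 8, the following cases are exhaustive. Only Case 1 uses a condition $(O_t)$.

**Case 1: $q$ is not balanced.** Let $q(t)>Q/2$. Link $t$ with other deficient terminals until none is left. Then, as long as $t$ is deficient, $(I_t)$ and $(O_t)$ provide a stub in $X_t$ and a stub outside $Y_t$. Join them and apply Lemma 9(2).

**Case 2: $q$ is balanced and $Q$ is even.** Take a grouping of $q$ and link each of its pairs.

**Case 3: $q$ is balanced, $Q$ is odd, and (b) holds for $t$.** We use induction on $q(t)$. Take a grouping of $q$; it has a triple.

Call a stub **free for $a$** if it lies outside $Y_a$ and outside $X_u$ for every deficient $u$. If $a$ is deficient, we can join such a stub to a stub in $X_a$. By Lemma 9, this lowers only $q(a)$ and preserves all conditions $(I_u)$.

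If $q(t)=0$, a stub in $X_t$ is free for any member $a$ of the triple. Using it leads to Case 2.

Let $q(t)>0$, and put $Z=X_t$. Choose a group containing $t$, taking a pair if possible. Link $t$ with another member $s$ of this group. Afterwards $m(Z)>q(t)$ still holds. There are two possibilities.

- Suppose that $t$ is still deficient and all stubs of $Z$ lie in the new $X_t$. Then the chosen group was a pair, so the other groups form a grouping of the new $q$. Also (b) still holds for $t$, and induction applies.
- Otherwise, some stub of $Z$ lies in no current $X_u$ with $u$ deficient. Let $a$ be a member of the triple other than $s$ and $t$. The link did not enlarge $Y_a$, so this stub is free for $a$. After using it, only pairs remain of the grouping, and we are in Case 2.

**Case 4: $q$ is balanced, $Q$ is odd, (b) fails, and (c) holds for $t$ and $y$.** Join a stub at some $x\in X_t$ to a stub at $y$. Lemma 9(1) applies to all terminals other than $t$.

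If $y\notin Y_t$, then $q(t)$ drops by one. Since $2q(u)\le Q-1$ held for all $u$, Lemma 9(2) puts us in Case 2.

Let $y\in Y_t$. Then $d_t$ is unchanged, and the new $t$-mincuts are the old ones containing $y$. By (c), the new $X_t$ has more than $q(t)$ stubs. To see that $(I_t)$ is preserved, apply (1) before the join to a $t$-cut $X$ containing $x$ and $y$. If $X\cup X_t$ is not a $t$-mincut, each of the last two terms is at least 1. If it is, then
$$m(X-X_t)=m(X\cup X_t)-q(t)\ge3.$$
Thus we are in Case 3. □

*Remark.* The technical report [4] handles condition (b) by raising $r(t)$, but this can take $m$ out of $C$. For example, let $T=\{t_1,t_2,t_3\}$, let $G_0$ be the single edge $t_1v$, and let $r\equiv1$. Take $m(v)=2$, $m(t_2)=m(t_3)=1$ and $m(t_1)=0$. Then (b) holds for $t_1$, but the cut $\{t_1\}$ forbids $r(t_1)=2$. Case 3 avoids this step.

## 4 The survivable network design problem

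Now let $G_0$ have no edges, and put $U=V-T$. Replacing an edge by a path with the same ends decreases no cut. We may therefore replace $c$ by its shortest path distances and assume the triangle inequality. An optimal solution exists, because no multiplicity needs to exceed $\max_t r(t)$.

### 4.1 Reduction to the choice of hubs

A loopless graph on $V$ is **normal** if

- every terminal $t$ has degree at least $r(t)$, and
- every node of $U$ has degree 0, 2 or 3, and its edges go to distinct terminals.

Its **hubs** are the nodes of $U$ of degree 3. A normal graph is a solution, since the edges at a terminal extend to edge-disjoint paths of length at most two to other terminals.

**Lemma 10.** *Some optimal solution is normal.*

*Proof.* Take an optimal solution $G$ with the fewest edges. Let $t\in T$, and let $X$ be a $t$-mincut of $G$. By Menger's theorem there are edge-disjoint paths from $t$ that run inside $X$ and then end with an edge entering $X$, one path for each such edge.

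Delete the edges inside $X$, and replace every edge $uv$ with $u\in X$, $v\notin X$ by $tv$. This contracts $X$ into $t$, so the result is a solution. By the triangle inequality along the paths, it is no more expensive than $G$. The choice of $G$ implies that no edge lies inside $X$. Hence each of the paths is a single edge, and

$$\text{the edges entering a $t$-mincut are exactly the edges at $t$.}\tag{3}$$

No edge of $G$ can be deleted, so every edge enters a $t$-mincut for some $t$. By (3), every edge has an end in $T$. Also by (3), $d_G(\{t,u\})\ge d_G(\{t\})$ for all $t\in T$ and $u\in U$. This says that at most half of the edges at $u$ go to $t$.

Thus the neighbours of each $u\in U$, counted with multiplicity, have a grouping by Claim 5. For each pair $\{s,t\}$ in it, replace the edges $su$ and $ut$ by $st$. This gives a normal graph of no greater cost. □

For $S\subseteq U$, let $f(S)$ be the minimum cost of a normal graph with hub set $S$, or $\infty$ if there is none. Note that $f(\emptyset)<\infty$. By Lemma 10, our task is to minimize $f$.

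A single value $f(S)$, with a graph attaining it, is found by Theorem 6. Indeed, a node of $U$ of degree 2 can be bypassed at no extra cost, so we may delete $U-S$. We then give capacity 1 to the pairs between $S$ and $T$, and capacity $\max_t r(t)$ to the pairs inside $T$. We require degree exactly 3 on $S$ and degree at least $r(t)$ at each $t\in T$.

### 4.2 A lemma on graphs with degrees 1 and 3

Let $D$ be a graph with edge set $E$, possibly with loops, in which every degree is 1 or 3. Let the nodes of degree 3 be partitioned into sets $A$ and $B$. Call $F\subseteq E$ **legal** if no node of $A$ has degree 1 in $F$ and no node of $B$ has degree 2 in $F$.

**Lemma 11.** *Let $w:E\to\mathbb R$ satisfy $w(E)=0$, and suppose that $w(F)>0$ for every legal $F$ other than $\emptyset$ and $E$. Then $D$ has at most two nodes.*

*Proof.* Suppose that $D$ has at least three nodes. The edge set of a component is legal, so $D$ is connected.

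We may assume that there are no loops. If a node has a loop, delete it, add its weight to the other edge at this node, and remove the node from $A\cup B$. The hypothesis survives, because a legal set of the new graph lifts to the old one by taking the loop together with that edge.

By taking complements, the hypothesis is invariant under replacing $(A,B,w)$ by $(B,A,-w)$.

If an edge $e$ has no end in $B$, then $E-e$ is legal. Hence

$$\text{every edge with no end in $B$ has negative weight.}\tag{4}$$

As $w(E)=0$, it follows that $B\ne\emptyset$, and by symmetry $A\neq\emptyset$. Since $D$ is connected and its other nodes are leaves, there is an edge between $A$ and $B$. Among these edges choose $e=ab$, with $a\in A$ and $b\in B$, so that $|w(e)|$ is maximum. By symmetry we may assume $w(e)\le0$. Let $K$ be the component of $D-b$ containing $a$.

Suppose that $K$ has a node outside $A$. Take a shortest path in $K$ from $a$ to such a node, and prefix it with $e$. The resulting path has its inner nodes in $A$ and its ends outside $A$. So it is legal, and it differs from $E$. Its last edge has weight at most $|w(e)|$, by the choice of $e$ or by (4). Its middle edges are negative by (4). Its total weight is therefore at most 0, a contradiction.

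So all nodes of $K$ lie in $A$. A cycle in $K$ would be legal and negative, so $K$ is a tree. If it has $k$ nodes, then $3k-2(k-1)=k+2$ edges leave it, and they all end at $b$. Hence $k=1$, and $a$ and $b$ are joined by three edges. By connectivity $D$ has no other node, a contradiction. □

### 4.3 The strongly polynomial algorithm

**Lemma 12.** *Let $W\subseteq U$ and $v\in U-W$, and let $S$ minimize $f$ over the subsets of $W$. Then the minimum of $f$ over the subsets of $W+v$ is attained by $S$, by $S+v$, or by $(S+v)\,\triangle\,\{u\}$ for some $u\in W$.*

*Proof.* Let $M$ be a normal graph attaining $f(S)$. Among the cheapest normal graphs with all hubs in $W+v$, choose $N$ differing from $M$ in the fewest edges, counted with multiplicity. We may assume $c(N)<c(M)$, so $v$ is a hub of $N$. Colour the edges of $M-N$ red and those of $N-M$ blue.

At every node $x$, tie red edge ends to blue edge ends in as many disjoint pairs as possible. This leaves $|d_M(x)-d_N(x)|$ ends, all of one colour. If $x\in U$ and exactly two ends are left, tie these two together. Call the untied ends **loose**. The ties partition the coloured edges into trails, each of which is closed or has two loose ends.

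Form a graph $D$ whose edge set $E$ is the set of trails. If $x\in U$ has three loose ends, they meet at a node $x$ of $D$. Put this node in $A$ if the ends are blue, and in $B$ if they are red. Every other loose end becomes a separate leaf, and a closed trail becomes an edge with two leaves of its own.

A node that is a hub of exactly one of $M$ and $N$ has one or three loose ends, so it gives a node of $D$. It therefore suffices to show that $D$ has at most two nodes.

Let the weight $w$ of a trail be the cost of its blue edges minus the cost of its red edges. For $F\subseteq E$, obtain $M_F$ from $M$ by deleting the red edges and adding the blue edges of the trails in $F$. Then $c(M_F)=c(M)+w(F)$ and $M_E=N$.

Every multiplicity and every degree in $M_F$ lies between its values in $M$ and $N$. The degree of a node $x\in U$ in $M_F$ is

- $\deg_F(x)$ if $x\in A$,
- $3-\deg_F(x)$ if $x\in B$,
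- $d_M(x)$ or $d_N(x)$ otherwise.

So if $F$ is legal, then $M_F$ is normal and its hubs lie in $W+v$.

Fix a trail $e$ with a loose end at $v$, and let $F\ne\emptyset,E$ be legal. If $e\notin F$, then $v$ is not a hub of $M_F$, so $w(F)\ge0$ by the choice of $M$. If $e\in F$, then $w(F)>w(E)$ by the choice of $N$.

Add a small $\varepsilon>0$ to the weight of every trail other than $e$, and reset the weight of $e$ so that the total is 0. The new weight of $F$ is
$$w(F)+\varepsilon|F|\ \ \text{ if } e\notin F,\qquad w(F)-w(E)-\varepsilon|E-F|\ \ \text{ if } e\in F.$$
For sufficiently small $\varepsilon$ this is positive for all such $F$. By Lemma 11, $D$ has at most two nodes. □

**Algorithm**

**Step 1** Replace $c$ by its shortest path distances. Write $U=\{v_1,\dots,v_k\}$ and set $S=\emptyset$.

**Step 2** For $i=1,\dots,k$, replace $S$ by a set minimizing $f$ among $S$, $S+v_i$, and the sets $(S+v_i)\,\triangle\,\{v_j\}$ with $j<i$.

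**Step 3** Take a normal graph attaining $f(S)$, and replace each of its edges by a shortest path for the original costs.

*Proof of Theorem 2.* By Lemma 12, after round $i$ the set $S$ minimizes $f$ over the subsets of $\{v_1,\dots,v_i\}$. By Lemma 10, the output is optimal. Besides the shortest path computation, the algorithm makes $O(|V|^2)$ calls to Theorem 6. Parallel edges are handled together in Step 3, so the running time is strongly polynomial. □

**Corollary 13** ([4, Theorem 30]). *Let $\mathcal E$ be a family of pairs and triples of $T$ with costs $\gamma\ge0$. Suppose that the three pairs inside each triple of $\mathcal E$ belong to $\mathcal E$, and together cost at most twice as much as the triple. Given $r:T\to\mathbb Z_+$, a cheapest multiset of members of $\mathcal E$ covering each $t$ at least $r(t)$ times can be found in strongly polynomial time, if one exists.*

*Proof.* Two copies of a triple can be replaced by its three pairs. So we may use each triple at most once.

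Allow the pairs of $\mathcal E$ as edges, with cost $\gamma$. For each triple $\{x,y,z\}$, create a node $u\in U$ that may be joined only to $x$, $y$ and $z$. Put
$$\sigma=2\gamma(xyz)-\gamma(xy)-\gamma(xz)-\gamma(yz)\ge0,\qquad c(ux)=\frac{\gamma(xy)+\gamma(xz)-\gamma(yz)}2+\frac\sigma6,$$
and define $c(uy)$ and $c(uz)$ symmetrically. The three edges at $u$ cost $\gamma(xyz)$ in total, and any two of them cost at least as much as the corresponding pair.

Define $f$ using allowed edges only. Nodes of $U$ of degree 2 can again be bypassed. So $\min f$ is the required optimum, and Theorem 6 computes each value of $f$. If a cover exists, then $f(\emptyset)<\infty$, since a triple can be replaced by its pairs.

The proof of Lemma 12 uses neither the triangle inequality nor the signs of the costs at $U$, and $M_F$ contains only edges of $M$ and $N$. Hence Step 2, started from $S=\emptyset$, minimizes $f$ here too. □

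## 5 Concluding remarks

In [4], the minimum cost version with costs of the form $c(uv)=\omega(u)+\omega(v)$ is deduced from Theorem 7. We have not repeated that deduction.

Unlimited parallel edges are essential in our reduction to normal graphs, since a shortcut may exceed an edge capacity. We therefore obtain nothing new for the capacitated problem posed in [4]. See Fukunaga [8] for an approximation algorithm.
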